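\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D\!\left(#1\middle\|#2\right)}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\G}{\mathrm{G}}

\title{\textbf{Bayesian Learning Curves for Memoryless Channels\\ via the Information Bottleneck}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

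\begin{abstract}
\noindent A hidden input is observed a Poisson number of times through a fixed channel, and the next output is predicted under relative-entropy loss. We bound the Bayes risk at each observation budget, from both sides, by a quantity defined from a single observation: the distortion of the optimal information bottleneck, with the budget in the role of the Lagrange multiplier. The prior and the channel are arbitrary, provided that one observation carries finite information. The lower bound has universal constants. In the upper bound, the multiplier is divided by a local decay exponent of the risk, and this dependence is necessary. As a consequence, the two curves agree within constant factors whenever either one falls by a bounded factor per doubling. In general, the bottleneck determines the budget needed for a given accuracy up to constant changes in the accuracy and one logarithmic factor, which cannot be removed.

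\noindent For a finite channel, the upper bound holds with prior-independent constants if and only if all rows have the same support. In that case the learning curve of every prior is also equivalent, up to channel-dependent constants on both axes, to a Gaussian minimum mean-square error curve. For the Gaussian channel itself, the error of every finite-energy input is equivalent in the same sense to its rate--distortion curve parametrized by slope, with universal constants.

\noindent The results extend to the smoothing loss of Poisson-sampled processes. For Bayesian linear regression with a Gaussian prior, they bound the risk by the usual random-matrix fixed point, assuming only a logarithmic moment of the design.
\end{abstract}

\section{Introduction}

Consider a hidden input that is measured many times by the same noisy instrument. Two trade-offs describe how well a further measurement can be predicted: i) accuracy against the number of measurements, and ii) accuracy against the number of nats in a freely designed summary of the input. The first is the Bayesian learning curve. The second is the information bottleneck, which involves only one use of the channel. This paper determines how closely the second controls the first.

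\noindent Let $X\sim P$, let $W=W_X$ be the channel row selected by $X$, and let $Y_\gamma$ consist of a $\Pois(\gamma)$ number of conditionally independent outputs. Gorle and Weissman \cite{GW} showed that
\[
\frac{d}{d\gamma}I(X;Y_\gamma)=\cR(\gamma),\qquad
\cR(\gamma)\triangleq\E\KL{W}{\E[W|Y_\gamma]}.
\]
Both sides depend on the posterior after the whole record, so the identity alone does not give their size at an intermediate budget. For a single output $Z$, consider instead
\[
\Psi(\beta)=\inf_{U}\bigl\{I(X;U)+\beta\,I(X;Z|U)\bigr\},
\]
where $U$ is generated from $X$. Let $\cD(\beta)$ be the slope of $\Psi$, which is the distortion $I(X;Z|U)$ at the optimum. Our main result is
\[
\frac12\,\cD(2\gamma)\le\cR(\gamma)\le7\,\cD\!\left(\frac{\gamma}{4\Lambda(\gamma)}\right),
\qquad
\Lambda(\gamma)=1+\log\frac{\cR(\gamma/2)}{\cR(\gamma)}.
\]
It holds at every budget, for every prior and channel with $0<I(X;Z)<\infty$. The factor $\Lambda$ is bounded along any power law. Except where the risk is collapsing, \emph{the bottleneck multiplier is the sample size, up to constants.} Logarithms are natural throughout.

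\subsection{Main results and scope}

The results concern three questions: i) the risk at a given budget, ii) the budget needed for a given risk, and iii) the channels for which the decay factor $\Lambda$ can be dropped.

The first is answered by the bounds above (Section~\ref{sec:main}). They involve no alphabet size, dimension, smoothness, or likelihood-ratio bound. If either curve falls by at most a fixed factor when its argument doubles, then $\cR(\gamma)$ and $\cD(\gamma)$ agree within constants depending only on that factor. In particular, they obey the same power laws, for every exponent and with the same logarithmic corrections. The bounds also hold for a fixed sample size.

For the second question, let $\Gamma(\epsilon)$ be the least budget with risk at most $\epsilon$, and let $B(\delta)$ be the least multiplier with distortion at most $\delta$. We prove
\[
\frac12B(2\epsilon)\le\Gamma(\epsilon)\le2\int_{\epsilon/2}^{\infty}B(\delta)\,\frac{d\delta}{\delta},
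\]
together with versions whose leading constants are optimal (Section~\ref{sec:budget}). Two channels with identical bottleneck curves attain the two ends, so no function of that curve can close the logarithmic gap between them.

The comparison extends from values to optimizers. For finite alphabets, an optimal representation at multiplier $\beta$ reveals at most $\beta\cR(\beta)$ nats beyond the record $Y_\beta$. If it is used as a simplified model of the data, its excess risk averaged over budgets up to $\beta$ is at most the final Bayes risk (Section~\ref{sec:representation}).

For the third question, $\Lambda$ can be replaced by a constant when relative entropy and squared Hellinger distance are comparable on the rows. For a finite channel this condition is also necessary, and it says that the rows have a common support (Section~\ref{sec:support}). The same argument bounds the Gaussian minimum mean-square error (MMSE) of an arbitrary finite-energy input. It also shows that common-support channels have Gaussian learning curves, up to constants on both axes (Section~\ref{sec:gaussian}).

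\subsection{Relation to prior work}

The bottleneck was introduced in \cite{TPB}, and the underlying optimization appears in \cite{WW}. Slonim and Weiss \cite{SW} related it to maximum likelihood for multinomial mixtures, through a mapping in which the multiplier is proportional to the sample size. Their correspondence is between two fitting objectives. Here the comparison is with the Bayes risk.

General results on Bayesian prediction mostly concern the cumulative loss $I(X;Z^n)$. These include resolvability and covering bounds \cite{BC,YB}, the two-sided bounds of Haussler and Opper \cite{HO}, and the rate--distortion bounds of Jeon and Van Roy \cite{JV}. The two inequalities in Lemma~\ref{lem:two} belong to this line of work. Constant-factor estimates of the cumulative loss do not in general determine its derivative. The resulting bound $I(X;Z^n)/n$ on the risk \cite{XR} loses a logarithm in regular parametric models. It loses an arbitrary factor when the input has a large component that is learned early. Lower bounds on the risk were obtained in \cite{NBC,HK} by evaluating a distortion--rate function at $I(X;Z^n)$, which requires knowing that $n$-letter quantity. Our contribution is to control the risk itself, at each budget and for each prior, by the one-observation curve.

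In minimax theory, the corresponding distinction is between global and local entropy. See \cite{JPW,SN} for classes on which relative entropy is comparable to a squared metric, and \cite{CLMQZ} for a localized Yang--Barron bound. Those results concern the worst case over a class. For a fixed input law in Gaussian noise, Wu and Verd\'u \cite{WV} related the high-SNR behavior of the MMSE to information dimension.

Two further ingredients are borrowed. The differential inequality in Lemma~\ref{lem:slope} is the Poisson-clock argument used for submodular functions in \cite{CCPV}. Lemma~\ref{lem:replica} is a form of the Haussler--Opper lower bound \cite{HO}, and the upper bounds of Sections~\ref{sec:support} and~\ref{sec:gaussian} follow from it by comparing slopes. The general theorem does not use that lemma. The logarithmic gap in Section~\ref{sec:budget} has the same coupon-collector origin as the gap between thresholds and fractional expectation thresholds \cite{FKNP}.

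Sections~\ref{sec:model}--\ref{sec:gaussian} treat a static input, and Section~\ref{sec:ct} treats processes. Section~\ref{sec:overview} summarizes the bounds. Section~\ref{sec:examples} contains the sharpness examples and the regression application.

\section{Static Poissonized model and its bottleneck}\label{sec:model}

Let $X\sim P$, and let $Z,Z_1,Z_2,\ldots$ be conditionally independent with law $W=W_X$ given $X$. The alphabets may be finite or, more generally, standard Borel. We assume throughout that
\begin{equation}\label{eq:standing}
0<I_1\triangleq I(X;Z)<\infty.
\end{equation}
For an independent count $N_\gamma\sim\Pois(\gamma)$, put
\[
Y_\gamma=(N_\gamma,Z^{N_\gamma}),\qquad I(\gamma)=I(X;Y_\gamma),\qquad \cR(\gamma)=I(X;Z|Y_\gamma).
\]
The fixed-count risks
\[
R_n=I(X;Z|Z^n)=I_1-I(Z^n;Z)
\]
are nonincreasing and lie in $[0,I_1]$. By the chain rule, $I(\gamma)=\E\sum_{n<N_\gamma}R_n$. Termwise differentiation, as in \cite[Theorem~3.1]{GW}, gives
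\begin{equation}\label{eq:identity}
I'(\gamma)=\E R_{N_\gamma}=\cR(\gamma).
\end{equation}
Thus $I$ is concave, and $\cR$ is continuous and nonincreasing, with $\cR(\gamma)\ge e^{-\gamma}I_1>0$.

\noindent A \emph{representation} is a random variable $U$ that is conditionally independent of the observations and the count given $X$. Its rate is $I(X;U)$, and its distortion is
\[
d(U)=I(X;Z|U)=\E\KL{W}{\E[W|U]}.
\]
Define the bottleneck cost and the \emph{bottleneck distortion} by
\begin{equation}\label{eq:psi}
\Psi(\beta)=\inf_U\{I(X;U)+\beta\,d(U)\},\qquad \cD(\beta)=\Psi'(\beta+),\qquad\beta\ge0.
\end{equation}
Since $d(U)=I_1-I(U;Z)$, this is the usual objective $I(X;U)-\beta I(U;Z)$, shifted by $\beta I_1$. The function $\Psi$ is concave and nondecreasing, with $0\le\Psi(\beta)\le\beta I_1$. Hence $\cD$ is nonincreasing and right-continuous, $0\le\cD\le I_1$, and $\Psi(\beta)=\int_0^\beta\cD$. The distortion of a minimizer is a supergradient of $\Psi$, so it equals $\cD(\beta)$ wherever $\Psi$ is differentiable. We do not need minimizers to exist except in Section~\ref{sec:representation}.

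\begin{lemma}[Records and representations]\label{lem:two}
For all $s,t,\beta\ge0$,
\begin{equation}\label{eq:two}
I(t)\le\Psi(t),\qquad \Psi(\beta)\le I(s)+\beta\,\cR(s).
\end{equation}
\end{lemma}

\begin{proof}
Conditional independence gives $I(X;Z^n|U)\le n\,d(U)$. Averaging over the count,
\begin{equation}\label{eq:conditional}
I(X;Y_t|U)\le t\,d(U).
\end{equation}
The first inequality follows from $I(t)\le I(X;U)+I(X;Y_t|U)$. For the second, let $U$ be a separate record at budget $s$. Its rate is $I(s)$ and its distortion is $\cR(s)$.
\end{proof}

\section{Prediction risk and bottleneck distortion}\label{sec:main}

In both inequalities \eqref{eq:two}, the information and the bottleneck cost have coefficient one. Everything learned at much smaller budgets therefore cancels when the inequalities are combined, and a statement about slopes remains. We allow a rescaling $c$ for use in Section~\ref{sec:regression}.

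\begin{lemma}[Slope comparison]\label{lem:slope}
Let $J$ and $\Phi$ be finite, concave, nondecreasing functions on $[0,\infty)$. Suppose that $J$ is Lipschitz with right derivative $R$, and let $F(\beta)$ be any supergradient of $\Phi$ at $\beta>0$. Suppose that, for some $c\ge1$,
\[
J(t)\le\Phi(ct),\qquad\Phi(\beta)\le J(s)+\beta R(s)\qquad\text{for all }s,t,\beta\ge0.
\]
Then, for all $\gamma,\beta,k>0$,
\begin{align}
R(\gamma)&\ge\Bigl(1-\frac{c\gamma}{\beta}\Bigr)F(\beta),\label{eq:slope-low}\\
R(\gamma)&\le4c\,F\Bigl(\frac{\gamma}{4k}\Bigr)+\frac{e^{-k}}{k}R(\gamma/2).\label{eq:slope-up}
\end{align}
\end{lemma}

\begin{proof}
Since $\Phi$ is nondecreasing, $F\ge0$. The first hypothesis and the supergradient inequality give
\begin{equation}\label{eq:tangent}
J(\gamma)\le\Phi(\beta)+(c\gamma-\beta)F(\beta).
\end{equation}
Substituting this into $\Phi(\beta)\le J(\gamma)+\beta R(\gamma)$ proves \eqref{eq:slope-low}.

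For the upper bound, take $\beta=\gamma/(4k)$ and set $v(s)=\Phi(\beta)-J(s)$. The second hypothesis says that $v\le\beta R$, and $R=-v'$ almost everywhere. Hence $e^{s/\beta}v(s)$ is nonincreasing, and
\[
v(3\gamma/4)\le e^{-k}v(\gamma/2)\le e^{-k}\beta R(\gamma/2).
\]
By concavity of $J$ and \eqref{eq:tangent},
\[
\frac\gamma4R(\gamma)\le J(\gamma)-J(3\gamma/4)\le c\gamma F(\beta)+v(3\gamma/4).
\]
Combining the last two displays and dividing by $\gamma/4$ proves \eqref{eq:slope-up}.
\end{proof}

\begin{theorem}[Bottleneck law for the learning curve]\label{thm:main}
Assume \eqref{eq:standing}. For all $\gamma,\beta,k>0$,
\begin{equation}\label{eq:main-general}
\Bigl(1-\frac\gamma\beta\Bigr)\cD(\beta)\le\cR(\gamma)\le4\,\cD\Bigl(\frac{\gamma}{4k}\Bigr)+\frac{e^{-k}}{k}\cR(\gamma/2).
\end{equation}
Consequently, with $\Lambda(\gamma)=1+\log\bigl(\cR(\gamma/2)/\cR(\gamma)\bigr)$,
\begin{equation}\label{eq:main}
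\boxed{
\frac12\,\cD(2\gamma)\le\cR(\gamma)\le7\,\cD\!\left(\frac{\gamma}{4\Lambda(\gamma)}\right).
}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:identity} and Lemma~\ref{lem:two}, Lemma~\ref{lem:slope} applies with $J=I$, $\Phi=\Psi$, and $c=1$. This gives \eqref{eq:main-general}. Take $\beta=2\gamma$ and $k=\Lambda(\gamma)\ge1$. The last term of \eqref{eq:main-general} is then at most $\cR(\gamma)/e$, and $4/(1-1/e)<7$.
\end{proof}

\noindent Thus, at any budget, either the risk is of the order of the bottleneck distortion at multiplier $\gamma/(4k)$ or below it, or the last doubling of the budget reduced it by a factor exponential in $k$. Section~\ref{sec:parity} shows that the linear dependence on $\Lambda$ is necessary. The factor $\Lambda$ disappears when the curves are compared on a polynomial scale.

\begin{corollary}[Equality of rates]\label{cor:rates}
For all $a,\gamma>0$,
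\begin{equation}\label{eq:envelope}
\boxed{
2^{-a-1}\sup_{s\le\gamma}s^a\cD(s)\le\sup_{s\le\gamma}s^a\cR(s)\le7(4a+4)^a\sup_{s\le\gamma}s^a\cD(s).
}
\end{equation}
Suppose further that one of the functions $f=\cR$ or $f=\cD$ satisfies $f(s/2)\le Af(s)$ for all $s>0$. Then there is a constant $C_A$, depending only on $A$, such that
\begin{equation}\label{eq:doubling}
C_A^{-1}\,\cD(\gamma)\le\cR(\gamma)\le C_A\,\cD(\gamma)\qquad\text{for all }\gamma>0.
\end{equation}
\end{corollary}

\begin{proof}
The left side of \eqref{eq:envelope} follows from $\cD(s)\le2\cR(s/2)$. For the right side, take $k=a+1$ in \eqref{eq:main-general}. Since $2^ae^{-k}/k\le1/e$,
\[
s^a\cR(s)\le4(4k)^a\Bigl(\frac{s}{4k}\Bigr)^a\cD\Bigl(\frac{s}{4k}\Bigr)+\frac1e\Bigl(\frac s2\Bigr)^a\cR\Bigl(\frac s2\Bigr).
\]
Take the supremum over $s\le\gamma$, which is finite, and rearrange.

For \eqref{eq:doubling}, we may assume $A\ge2$. With $a=\log_2A$, iteration gives $f(s)\le A(t/s)^af(t)$ for $s\le t$. If $f=\cD$, then \eqref{eq:main} and \eqref{eq:envelope} give
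\[
\frac{\cD(\gamma)}{2A}\le\cR(\gamma)\le7A(4a+4)^a\,\cD(\gamma).
\]
If $f=\cR$, then $\cD(\gamma)\le2\cR(\gamma/2)\le2A\cR(\gamma)$. Moreover, $4\Lambda\le K\triangleq4+4\log A$ at every budget, so
$\cR(\gamma)\le AK^a\cR(K\gamma)\le7AK^a\cD(\gamma)$.
\end{proof}

\noindent In particular, for every $a>0$, the risk is $O(\gamma^{-a})$ if and only if the bottleneck distortion is. The same holds for $\Theta(\gamma^{-a}\log^b\gamma)$ with any real $b$. This includes the parametric rate $a=1$, and the faster rates for which the cumulative information is bounded.

\begin{remark}[Fixed sample sizes]\label{rem:fixed}
Replace the Poisson count by $\lfloor\gamma\rfloor$ plus an independent Bernoulli variable with mean $\gamma-\lfloor\gamma\rfloor$. The information is then the linear interpolation of $I(X;Z^n)$. Its right derivative $R_{\lfloor\gamma\rfloor}$ is at least the distortion of the record, so Lemma~\ref{lem:two} holds with $R_{\lfloor s\rfloor}$ in place of $\cR(s)$. The results of this section and the next therefore hold for $R_{\lfloor\gamma\rfloor}$, with the same constants. The definition of $\Lambda(\gamma)$ then requires $R_{\lfloor\gamma\rfloor}>0$.
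\end{remark}

\section{The observation budget for a prescribed accuracy}\label{sec:budget}

We next invert the two curves. For $\epsilon>0$ and $\delta\ge0$, define
\[
\Gamma(\epsilon)=\inf\{\gamma\ge0:\cR(\gamma)\le\epsilon\},\qquad
B(\delta)=\inf\{\beta\ge0:\cD(\beta)\le\delta\},
\]
with $\inf\varnothing=\infty$. The function $B$ is nonincreasing and vanishes on $[I_1,\infty)$. Both of the following bounds depend only on the bottleneck.

\begin{theorem}[Budget bounds]\label{thm:budget}
Assume \eqref{eq:standing}. For $0\le\eta<\epsilon<I_1$,
\begin{equation}\label{eq:budget}
\boxed{
\sup_{\delta>\epsilon}\Bigl(1-\frac\epsilon\delta\Bigr)B(\delta)
\le\Gamma(\epsilon)\le
\frac{\epsilon}{\epsilon-\eta}\int_\eta^{I_1}\frac{B(\delta)}{\max\{\delta,\epsilon\}}\,d\delta.
}
\end{equation}
In particular,
\begin{equation}\label{eq:budget-log}
\frac12B(2\epsilon)\le\Gamma(\epsilon)\le\Bigl(1+2\log\frac{I_1}{\epsilon}\Bigr)B(\epsilon/2).
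\end{equation}
\end{theorem}

\begin{proof}
Let $\delta>\epsilon$ and $0<\beta<B(\delta)$, so that $\cD(\beta)>\delta$. At $\gamma=(1-\epsilon/\delta)\beta$, the lower bound in \eqref{eq:main-general} gives $\cR(\gamma)>\epsilon$. Letting $\beta\uparrow B(\delta)$ proves the left side of \eqref{eq:budget}.

For the right side, put
\[
\rho(\delta)\triangleq\sup_{\beta\ge0}\{\Psi(\beta)-\beta\delta\}
=\int_0^\infty(\cD(\beta)-\delta)_+\,d\beta=\int_\delta^\infty B(u)\,du.
\]
The equalities use monotonicity of $\cD$ and Tonelli's theorem. We may assume $\rho(\eta)<\infty$, since otherwise the claimed bound is infinite. Lemma~\ref{lem:two} gives
\[
I(\gamma)\le\rho(\eta)+\gamma\eta,\qquad\text{and}\qquad I(s)\ge\rho(\delta)\ \text{ whenever }\cR(s)\le\delta.
\]
Fix $\gamma<\Gamma(\epsilon)$ and $\delta>\epsilon$. The set of $s\in[0,\gamma]$ with $\cR(s)\le\delta$ is either empty or an interval $[s_\delta,\gamma]$. In the second case, the integral of $\cR$ over it is $I(\gamma)-I(s_\delta)$. In both cases,
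\[
\int_0^\gamma\cR(s)\ind\{\cR(s)\le\delta\}\,ds
\le\gamma\eta+\rho(\eta)-\rho(\delta)=\gamma\eta+\int_\eta^\delta B(u)\,du.
\]
Multiply by $\delta^{-2}$ and integrate over $\delta>\epsilon$. Since $\cR>\epsilon$ on $[0,\gamma]$, the left side becomes $\gamma$. Therefore
\[
\gamma\le\frac{\gamma\eta}{\epsilon}+\int_\eta^\infty\frac{B(u)}{\max\{u,\epsilon\}}\,du.
\]
Rearranging and letting $\gamma\uparrow\Gamma(\epsilon)$ proves \eqref{eq:budget}. The choices $\delta=2\epsilon$ and $\eta=\epsilon/2$ give \eqref{eq:budget-log}.
\end{proof}

\noindent The lower bound is set by the hardest single level of accuracy. The upper bound adds up the cost of halving the risk at every level. They are of the same order whenever $B(\delta)$ is of the order of a negative power of $\delta$.

\section{Optimal representations and mismatched prediction}\label{sec:representation}

In this section the alphabets are finite. The objective in \eqref{eq:psi} is then the average of a continuous function of the posterior given $U$. By Carath\'eodory's theorem, it has a minimizer with finite range.

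A representation also defines a simplified model of the data, in which the hidden input has the law of $U$ and the channel rows are $q_u=\E[W|U=u]$. Let $Q_{Y_\gamma}$ be the law of the record under this model. Let $\cR_{\mathrm{mis}}(\gamma)$ be the KL risk of its posterior predictor, evaluated under the true model.

\begin{theorem}[An optimal representation and a record]\label{thm:representation}
Let the alphabets be finite, and let $U$ be a minimizer in \eqref{eq:psi} at $\beta>0$ with finite range. Then
\begin{equation}\label{eq:equivalent}
I(X;U|Y_\beta)\le\beta\,\cR(\beta),\qquad I(X;Y_\beta|U)\le2\beta\,\cR(\beta/2),
\end{equation}
and
\begin{equation}\label{eq:simplified}
\boxed{
\frac1\beta\int_0^\beta\bigl[\cR_{\mathrm{mis}}(s)-\cR(s)\bigr]\,ds\le\cR(\beta).
}
\end{equation}
\end{theorem}

\begin{proof}
The chain rule, \eqref{eq:conditional}, and Lemma~\ref{lem:two} give
\[
I(X;U|Y_\beta)=I(X;U)+I(X;Y_\beta|U)-I(\beta)\le\Psi(\beta)-I(\beta)\le\beta\cR(\beta).
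\]
Since $d(U)$ is a supergradient of $\Psi$ at $\beta$, \eqref{eq:slope-low} gives $d(U)\le2\cR(\beta/2)$. With \eqref{eq:conditional}, this proves \eqref{eq:equivalent}.

Given $X$, compare the true law of $(U,Y_\beta)$ with its law under the simplified model. Data processing gives
\[
I(\beta)+\KL{P_{Y_\beta}}{Q_{Y_\beta}}=\E\KL{P_{Y_\beta|X}}{Q_{Y_\beta}}
\le I(X;U)+\beta\,\E\KL{W}{q_U}=\Psi(\beta).
\]
Hence $\KL{P_{Y_\beta}}{Q_{Y_\beta}}\le\beta\cR(\beta)$. By \cite[Corollary~4.4 and Remark~4.5]{GW}, this divergence equals $\int_0^\beta(\cR_{\mathrm{mis}}-\cR)$, provided that every true row of positive probability is absolutely continuous with respect to some nominal row of positive probability. That condition holds because $W_x\ll q_u$ whenever $\Pr(X=x,U=u)>0$.
\end{proof}

\noindent For example, if $\cR(\gamma)$ is of order $m/\gamma$ at large budgets, the record contains order $m\log\beta$ nats, while it differs from every optimal representation by $O(m)$ nats.

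\section{Channels with a common support}\label{sec:support}

We now determine when the decay factor can be dropped. For two rows, define
\[
h^2(x,x')=1-\int\sqrt{dW_x\,dW_{x'}},\qquad
\kappa=\sup_{W_x\ne W_{x'}}\frac{\KL{W_x}{W_{x'}}+\KL{W_{x'}}{W_x}}{2h^2(x,x')}.
\]
For positive numbers with $|\log(w/w')|=\ell>0$,
\[
\frac{(w-w')\log(w/w')}{(\sqrt w-\sqrt{w'})^2}=\ell\coth(\ell/4).
\]
This function increases from $4$. Thus $\kappa\ge4$, and if all log likelihood ratios are bounded by $L$, then
\begin{equation}\label{eq:kappa-bound}
\kappa\le L\coth(L/4)\le4+L.
\end{equation}
When $\kappa$ is finite, a single posterior sample is a useful representation.

\begin{lemma}[Information in a posterior sample; cf.\ \cite{HO}]\label{lem:replica}
Let $X'$ be drawn from the posterior given $Y_\gamma$, independently of $X$ given $Y_\gamma$. Then
\begin{equation}\label{eq:replica}
I(X;X')+\gamma\,\E h^2(X,X')\le I(\gamma).
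\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y_\gamma$. The law of $(X,X',Y)$ is symmetric in $X$ and $X'$, and $X-Y-X'$ is a Markov chain. Hence
\[
I(\gamma)=I(X';Y)=I(X';X,Y)=I(X;X')+I(X';Y|X).
\]
By the same symmetry,
\[
I(X';Y|X)=\frac12\E\Bigl[\KL{P_{Y|X,X'}}{P_{Y|X}}+\KL{P_{Y|X,X'}}{P_{Y|X'}}\Bigr].
\]
Jensen's inequality gives $\frac12\KL{\mu}{\nu}+\frac12\KL{\mu}{\nu'}\ge-\log\int\sqrt{d\nu\,d\nu'}$ for any three laws. For the record laws under $x$ and $x'$, the integral equals $\E(1-h^2(x,x'))^{N_\gamma}=e^{-\gamma h^2(x,x')}$.
\end{proof}

\begin{theorem}[Bottleneck law without the decay factor]\label{thm:support}
If $\kappa<\infty$, then for $0<\beta<\gamma/\kappa$,
\begin{equation}\label{eq:kappa-general}
\cR(\gamma)\le\frac{\gamma-\beta}{\gamma-\kappa\beta}\,\cD(\beta).
\end{equation}
In particular, at every budget,
\begin{equation}\label{eq:kappa}
\boxed{
\frac12\,\cD(2\gamma)\le\cR(\gamma)\le2\,\cD\Bigl(\frac{\gamma}{2\kappa}\Bigr).
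}
\end{equation}
For a channel with finite alphabets, there are constants $K,c>0$ such that $\cR(\gamma)\le K\cD(\gamma/c)$ for all priors and all budgets if and only if all rows have the same support.
\end{theorem}

\begin{proof}
Use the posterior sample as a representation. The posterior mean minimizes expected KL loss, and $(X,X')$ is exchangeable, so
\[
d(X')\le\E\KL{W_X}{W_{X'}}\le\kappa\,\E h^2(X,X').
\]
Lemma~\ref{lem:replica} at budget $\kappa\beta$ therefore gives $\Psi(\beta)\le I(\kappa\beta)$. By concavity and Lemma~\ref{lem:two},
\[
(\gamma-\kappa\beta)\cR(\gamma)\le I(\gamma)-I(\kappa\beta)\le\Psi(\gamma)-\Psi(\beta)\le(\gamma-\beta)\cD(\beta).
\]
This proves \eqref{eq:kappa-general}. Taking $\beta=\gamma/(2\kappa)$ and using \eqref{eq:main} gives \eqref{eq:kappa}. A finite channel whose rows share a support has $\kappa<\infty$ by \eqref{eq:kappa-bound}.

Conversely, suppose that two inputs, labeled $0$ and $1$, and an output set $S$ satisfy $W_0(S)=0$ and $W_1(S)=a>0$. Let $j(u)$ be the one-use information when input $1$ has probability $u$ and input $0$ has probability $1-u$. Write $H_2$ for binary entropy. Retaining only the indicator of $S$ gives
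\[
j(u)\ge H_2(au)-uH_2(a)\ge au\log(1/u).
\]
The last step holds because $-(1-t)\log(1-t)$ is concave and vanishes at $t=0$. Also $H_2(u)\le u\log(1/u)+u$, so $H_2(u)-j(u)/a\le u$.

Now use the prior on these two inputs with $\Pr(X=1)=p$. Averaging the last inequality over the posterior given any $U$ yields $H(X|U)-d(U)/a\le p$. Thus $\Psi(1/a)\ge H(X)-p$. Since $\Psi\le H(X)$, concavity gives $\cD(2/a)\le ap$. On the other hand,
\[
\cR(\gamma)\ge e^{-\gamma}j(p)\ge e^{-\gamma}ap\log(1/p).
\]
At $\gamma=2c/a$, the proposed bound would require $K\ge e^{-2c/a}\log(1/p)$ for every $p\in(0,1)$, which is impossible.
\end{proof}

\begin{remark}[Image observations]
For the pixel channel $W_x(j,z)=A(z|x_j)/d$ of \cite[Section~12.4]{GW}, all likelihood ratios are at most $82$. Equation~\eqref{eq:kappa-bound} gives $\kappa<6$. Hence $\frac12\cD(2\gamma)\le\cR(\gamma)\le2\cD(\gamma/12)$ for every resolution, every image collection, and every prior on it.
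\end{remark}

\section{Gaussian observations and equivalence of learning curves}\label{sec:gaussian}

Let $\xi$ be a random element of a real separable Hilbert space, with $\E\|\xi\|^2<\infty$. Observe $\sqrt\gamma\,\xi$ in standard white Gaussian noise. Write $I_\G(\gamma)$ for the mutual information and $\mmse(\gamma)$ for the MMSE. The I--MMSE relation states that $I_\G(\gamma)=\frac12\int_0^\gamma\mmse(s)\,ds$ and $I_\G'=\frac12\mmse$ \cite{GSV,Zakai}. Define
\[
\Psi_\G(\beta)=\inf_U\Bigl\{I(\xi;U)+\frac\beta2\,\E\|\xi-\E[\xi|U]\|^2\Bigr\},\qquad
\cD_\G(\beta)=2\Psi_\G'(\beta+).
\]
Thus $\cD_\G(\beta)$ is the squared-error distortion at which the rate--distortion function of $\xi$ has slope $-\beta/2$.

\begin{theorem}[MMSE and rate--distortion slope]\label{thm:gaussian}
If $\E\|\xi\|^2<\infty$, then for $0<4\beta<\gamma<\beta'$,
\begin{equation}\label{eq:gauss-general}
\Bigl(1-\frac{\gamma}{\beta'}\Bigr)\cD_\G(\beta')\le\mmse(\gamma)\le\frac{\gamma-\beta}{\gamma-4\beta}\,\cD_\G(\beta).
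\end{equation}
In particular,
\begin{equation}\label{eq:gauss}
\boxed{
\frac12\,\cD_\G(2\gamma)\le\mmse(\gamma)\le2\,\cD_\G(\gamma/8).
}
\end{equation}
\end{theorem}

\begin{proof}
Applied conditionally on $U$, the I--MMSE relation bounds the conditional information by $\frac\gamma2\E\|\xi-\E[\xi|U]\|^2$. This replaces \eqref{eq:conditional}, so Lemma~\ref{lem:two} holds for $I_\G$ and $\Psi_\G$. The lower bound now follows from \eqref{eq:slope-low}.

The observation laws under inputs $v$ and $v'$ have Hellinger affinity $\exp(-\gamma\|v-v'\|^2/8)$. For a posterior sample $\xi'$, the proof of Lemma~\ref{lem:replica} therefore gives $I(\xi;\xi')+\frac\gamma8\E\|\xi-\xi'\|^2\le I_\G(\gamma)$. Consequently,
\begin{equation}\label{eq:gauss-sandwich}
\Psi_\G(\gamma/4)\le I_\G(\gamma)\le\Psi_\G(\gamma).
\end{equation}
The proof of \eqref{eq:kappa-general} now applies with $\kappa=4$.
\end{proof}

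\noindent Return to the sampled channel and suppose $\kappa<\infty$. The rows then have densities with respect to a common measure $\mu$, and $\xi=\sqrt{dW/d\mu}$ is a unit vector in $L^2(\mu)$.

\begin{corollary}[Gaussian equivalence]\label{cor:equivalence}
If $\kappa<\infty$, then for every prior and every $\gamma>0$, the MMSE of this vector satisfies
\begin{equation}\label{eq:equivalence}
\boxed{
\frac14\mmse(16\kappa\gamma)\le\cR(\gamma)\le8\kappa\,\mmse(\gamma/2).
}
\end{equation}
\end{corollary}

\begin{proof}
Since $h^2(X,X')=\frac12\|\xi-\xi'\|^2$, Lemma~\ref{lem:replica} gives $\Psi_\G(\gamma)\le I(\gamma)$. Next let $U$ be a representation of $\xi$, and let $X''$ be a conditionally independent copy of $X$ given $U$. By convexity and exchangeability,
\[
d(U)\le\E\KL{W_X}{W_{X''}}\le\kappa\,\E h^2(X,X'')=\kappa\,\E\|\xi-\E[\xi|U]\|^2.
\]
As $I(X;U)=I(\xi;U)$, this gives $\Psi(\gamma)\le\Psi_\G(2\kappa\gamma)$. With \eqref{eq:two} and \eqref{eq:gauss-sandwich},
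\[
I_\G(\gamma)\le I(\gamma)\le I_\G(8\kappa\gamma).
\]
Concavity of both information curves now yields
\begin{align*}
\tfrac\gamma2\,\cR(\gamma)&\le I(\gamma)-I(\gamma/2)\le I_\G(8\kappa\gamma)-I_\G(\gamma/2)\le4\kappa\gamma\,\mmse(\gamma/2),\\
16\kappa\gamma\,\cR(\gamma)&\ge I(16\kappa\gamma)-I(\gamma)\ge I_\G(16\kappa\gamma)-I_\G(8\kappa\gamma)\ge4\kappa\gamma\,\mmse(16\kappa\gamma).\qedhere
\end{align*}
\end{proof}

\section{Continuous-time smoothing}\label{sec:ct}

Let $X^T$ be a finite-state process on $[0,T]$ with right-continuous paths having left limits. Observe it through a finite channel at the times of an independent Poisson process of rate $\gamma$, and call the timed record $Y_\gamma^T$. With $W_t=W_{X_t}$, define the smoothing loss and the path bottleneck by
\begin{align*}
\cS(\gamma)&=\int_0^T\E\KL{W_t}{\E[W_t|Y_\gamma^T]}\,dt,\\
\Psi_T(\beta)&=\inf_U\Bigl\{I(X^T;U)+\beta\int_0^T\E\KL{W_t}{\E[W_t|U]}\,dt\Bigr\},
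\end{align*}
and let $\cD_T(\beta)=\Psi_T'(\beta+)$.

\begin{corollary}[Bottleneck law for processes]\label{cor:ct}
Assume $\cS(0)>0$. Theorem~\ref{thm:main}, Corollary~\ref{cor:rates}, and Theorem~\ref{thm:budget} hold with $(\cR,\cD,I_1)$ replaced by $(\cS,\cD_T,\cS(0))$. If the rows have a common support, then \eqref{eq:kappa} and \eqref{eq:equivalence} also hold. In those bounds, $\kappa$ is the constant of the one-letter channel, and $\mmse$ is the integrated noncausal MMSE of the vector process $\sqrt{W_t}$ in white Gaussian noise.
\end{corollary}

\begin{proof}
Regard the path as a static input. Let one output be a uniform time $\tau\in[0,T]$ together with a mark drawn from $W_\tau$. Its information is at most the logarithm of the mark alphabet size. Sorting a $\Pois(\gamma T)$ number of these outputs gives $Y_\gamma^T$ and does not change the posterior. Hence $\cS(\gamma)=T\cR(\gamma T)$ and $\cD_T(\beta)=T\cD(\beta T)$. The stated inequalities are invariant under this rescaling.

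For this static channel, relative entropy and $h^2$ are time averages of their one-letter values, so its constant is at most $\kappa$. Its square-root vector is $\sqrt{W_t/T}$, whose MMSE rescales in the same way.
\end{proof}

\noindent No Markov or stationarity assumption is used, and the numerical constants do not depend on $T$.

\section{Overview of results}\label{sec:overview}

The table lists the comparisons and the assumptions they need in addition to $0<I(X;Z)<\infty$. The last row concerns the Gaussian channel.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.31\textwidth}>{\raggedright\arraybackslash}p{0.59\textwidth}}
\toprule
\textbf{Assumption}&\textbf{Comparison}\\
\midrule
None&$\frac12\cD(2\gamma)\le\cR(\gamma)\le7\cD(\gamma/(4\Lambda(\gamma)))$, \eqref{eq:main}.\\
None&$\frac12B(2\epsilon)\le\Gamma(\epsilon)\le(1+2\log(I_1/\epsilon))B(\epsilon/2)$ for $\epsilon<I_1$, \eqref{eq:budget-log}.\\
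Either curve falls by at most a factor $A$ per doubling&$C_A^{-1}\cD(\gamma)\le\cR(\gamma)\le C_A\cD(\gamma)$, \eqref{eq:doubling}.\\
$\kappa<\infty$&$\cR(\gamma)\le2\cD(\gamma/(2\kappa))$, \eqref{eq:kappa}, and Gaussian equivalence, \eqref{eq:equivalence}.\\
Gaussian noise, finite energy&$\frac12\cD_\G(2\gamma)\le\mmse(\gamma)\le2\cD_\G(\gamma/8)$, \eqref{eq:gauss}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}\label{sec:examples}

The first two examples establish the sharpness claims. The third replaces the bottleneck by an explicit matrix equation.

\subsection{Coordinate and parity observations}\label{sec:parity}

Let $X$ be uniform on $\mathbb F_2^m$, and let $Z=(V,\langle V,X\rangle)$ with $V$ independent of $X$. In the \emph{coordinate channel}, $V$ is a uniform standard basis vector. In the \emph{parity channel}, $V$ is a uniform nonzero vector.

In both cases, $V$ is distributed as a uniformly chosen member of a possibly random basis. Subadditivity of entropy gives $d(U)\ge H(X|U)/m$. Therefore
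\[
I(X;U)+\beta d(U)\ge m\log2-(1-\beta/m)H(X|U)\ge\min\{\beta,m\}\log2.
\]
Equality is attained by a constant $U$ or by $U=X$. The two channels thus have the same bottleneck:
\[
I_1=\log2,\qquad\cD(\beta)=I_1\ind\{\beta<m\},\qquad B(\delta)=m\quad(0\le\delta<I_1).
\]

\noindent For the coordinate channel, loss is incurred exactly when the next coordinate has not been seen. Hence
\[
\cR(\gamma)=I_1e^{-\gamma/m},\qquad\Gamma(\epsilon)=m\log(I_1/\epsilon).
\]
The upper bound in \eqref{eq:budget}, with $\eta=0$, is $m(1+\log(I_1/\epsilon))$. It is asymptotically exact as $\epsilon\downarrow0$. Moreover, $\cD(\gamma/c)$ is positive only if $c>\gamma/m=2(\Lambda(\gamma)-1)$. So the divisor $4\Lambda$ in \eqref{eq:main} is asymptotically optimal within a factor of two.

For the parity channel, $n$ query vectors fail to span with probability at most $2^{m-n}$, by a union bound. Thus
\[
\cR(\gamma)\le I_1\,\E\min\{1,2^{m-N_\gamma}\}.
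\]
For fixed $\theta>0$, this tends to zero at $\gamma=(1+\theta)m$ as $m\to\infty$. Hence $\Gamma(\epsilon)\le(1+o(1))m$ for fixed $\epsilon$, whereas the lower bound in \eqref{eq:budget} is $(1-\epsilon/I_1)m$. Its leading constant is therefore also optimal. Since the two channels share a bottleneck curve, that curve cannot determine the budget more closely than the logarithmic factor in \eqref{eq:budget-log}.

\subsection{Binary symmetric inputs}

\begin{proposition}[Optimal rescaling of the multiplier]\label{prop:binary}
Consider a uniform input to a binary symmetric channel with crossover probability $p\in(0,1/2)$. If $\cR(\gamma)\le K\cD(\gamma/c)$ for all $\gamma$, then $c\ge\kappa$. Similarly, if $\xi$ is uniform on $\{-1,1\}$ and $\mmse(\gamma)\le K\cD_\G(\gamma/c)$ for all $\gamma$, then $c\ge4$.
\end{proposition}

\begin{proof}
Write $\Delta=\KL{W_1}{W_0}$ and $h^2=1-2\sqrt{p(1-p)}$, so that $\kappa=\Delta/h^2$. Since $I(\gamma)\to H(X)$ and $\Psi\le H(X)$, integrating the assumed bound over $[\gamma,\infty)$ gives
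\begin{equation}\label{eq:tails}
H(X|Y_\gamma)\le Kc\,\bigl[H(X)-\Psi(\gamma/c)\bigr].
\end{equation}
The posterior is uniform when the two output counts agree. By Stirling's formula, this has probability
\[
e^{-\gamma}\sum_{n\ge0}\frac{(\gamma^2p(1-p))^n}{(n!)^2}=e^{-\gamma h^2+o(\gamma)}.
\]
With $j(u)$ denoting the one-use information, symmetry gives
\[
H(X)-\Psi(\beta)\le\max_{0\le u\le1/2}\{H_2(u)-\beta j(u)\}.
\]
Fix $0<\theta<\Delta$. Since $j'(0)=\Delta$, we have $j(u)\ge(\Delta-\theta)u$ on some interval $[0,u_0]$. On $[u_0,1/2]$, the objective is negative for large $\beta$. On $[0,u_0]$, it is at most
\[
u\log(e/u)-\beta(\Delta-\theta)u\le e^{-\beta(\Delta-\theta)}.
\]
Comparing exponents in \eqref{eq:tails} gives $h^2\ge(\Delta-\theta)/c$. Let $\theta\downarrow0$.

In the Gaussian case, the error probability is $e^{-\gamma/2+o(\gamma)}$, and the conditional entropy is at least $2\log2$ times that probability. The function $j(u)$ is replaced by $2u(1-u)$, whose slope at zero is $2$. The same comparison gives $1/2\ge2/c$.
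\end{proof}

\noindent Every $c>\kappa$ is admissible by \eqref{eq:kappa-general}, and every $c>4$ by \eqref{eq:gauss-general}. These thresholds are therefore exact.

\subsection{Linear regression with an arbitrary design}\label{sec:regression}

Let $X$ be standard Gaussian in $\mathbb R^m$. One observation is $Z=(\phi,\langle\phi,X\rangle+N)$, where $N$ is standard Gaussian and $X,\phi,N$ are independent. Assume only that
\[
0<\E\log(1+\|\phi\|^2)<\infty.
\]
The standard random-matrix and variational approximations \cite{MP,MO} replace the posterior covariance by a solution of
\begin{equation}\label{eq:fixed-point}
\Sigma_\beta^{-1}=\mathrm{Id}+\beta\,\E\frac{\phi\phi^{\mathsf T}}{1+\phi^{\mathsf T}\Sigma_\beta\phi},\qquad\Sigma_\beta\succ0.
\end{equation}
Put $\ell(\Sigma)=\frac12\E\log(1+\phi^{\mathsf T}\Sigma\phi)$, and let $F(\beta)=\ell(\Sigma_\beta)$ be the resulting approximation to the risk. The next proposition needs no concentration of quadratic forms in $\phi$.

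\begin{proposition}[Validity of the fixed-point approximation]\label{prop:regression}
Equation~\eqref{eq:fixed-point} has a unique solution for each $\beta>0$, and for every $\gamma>0$,
\begin{equation}\label{eq:regression}
\boxed{
\frac12F(2e\gamma)\le\cR(\gamma)\le18\,F\!\left(\frac{\gamma}{4\Lambda(\gamma)}\right).
}
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
\Phi(\beta)=\min_{\Sigma\succ0}\Bigl\{\tfrac12(\tr\Sigma-m-\log\det\Sigma)+\beta\,\ell(\Sigma)\Bigr\}.
\]
The objective is continuous and tends to infinity when an eigenvalue tends to zero or infinity, so the minimum is attained. Its critical points are the solutions of \eqref{eq:fixed-point}. Any two distinct positive definite matrices lie on a curve $\Sigma(t)=Ae^{tH}A^{\mathsf T}$, with $A$ invertible and $H\ne0$ diagonal. Along this curve, the log determinant is affine, the trace is strictly convex, and $\log(1+\phi^{\mathsf T}\Sigma(t)\phi)$ is convex. Hence the critical point is unique. The function $\Phi$ is concave and nondecreasing, and $F(\beta)$ is a supergradient at $\beta$.

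The posterior covariance at budget $s$ is $S=(\mathrm{Id}+\sum_{i\le N_s}\phi_i\phi_i^{\mathsf T})^{-1}$. It satisfies
\[
\tr S\le m,\qquad I(s)=-\tfrac12\E\log\det S,\qquad\cR(s)=\E\,\ell(S).
\]
Evaluating the objective at $S$ and averaging gives $\Phi(\beta)\le I(s)+\beta\cR(s)$.

For the other comparison, fix $\Sigma\succ0$. Form $\Sigma'$ by replacing each eigenvalue $\sigma$ with $\min\{1,e\sigma\}$. The representation $U=(\Sigma'^{-1}-\mathrm{Id})^{1/2}X+N'$, with independent standard Gaussian $N'$, has posterior covariance $\Sigma'$. Because $-\log\min\{1,e\sigma\}\le\sigma-1-\log\sigma$,
\[
I(X;U)\le\tfrac12(\tr\Sigma-m-\log\det\Sigma),\qquad d(U)=\ell(\Sigma')\le\ell(e\Sigma)\le e\,\ell(\Sigma).
\]
Thus $I(t)\le\Psi(t)\le\Phi(et)$. Apply Lemma~\ref{lem:slope} with $c=e$, taking $\beta=2e\gamma$ and $k=\Lambda(\gamma)$. Since $4e/(1-1/e)<18$, this proves \eqref{eq:regression}.
\end{proof}

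\section{Discussion \& Conclusion}

The Poissonized information--estimation identity makes the Bayes risk the slope of a concave curve. The bottleneck distortion is the slope of a second concave curve, defined from one channel use. A record is itself a representation, and every representation limits the information in a record. These two facts determine the risk up to constants on both axes wherever it is not collapsing. They also show that an optimal bottleneck is an adequate model for prediction up to the matching budget.

The remaining ambiguity is real. Coordinate and parity observations have the same bottleneck, but their budgets differ by a logarithmic factor, because informative coordinates can be missed. Among finite channels, the decay factor can be dropped uniformly over priors exactly when all rows have the same support. The learning curves of those channels are equivalent to Gaussian denoising curves, for static inputs and for sampled processes.

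We have not optimized the numerical constants in \eqref{eq:main}, \eqref{eq:equivalence}, or \eqref{eq:regression}. We have shown that the integral in \eqref{eq:budget} is asymptotically attained for one family of bottleneck curves. Whether it is attained within universal constants for every bottleneck curve remains open.

\end{document}
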